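# Any Speed Advantage Suffices: Almost-Sure Reach-Avoid-Stay among Separated, Non-Reactive Moving Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time spatiotemporal tube (STT) can avoid separated moving balls once it is as fast as they are. Its arrival at the target, however, has been proved by assuming that the obstacles eventually keep away from it. We show that a suitable sidestepping direction makes this assumption unnecessary, with probability one.

We consider finitely many balls of bounded radius in $\mathbb R^n$, $n\ge2$, with speeds at most $v_o$. Their motions are arbitrary and unknown, but do not react to the robot. The gaps are wider than the tube, the start is clear, and the target is eventually unoccupied. For every speed limit $\bar c>v_o$, we give closed-form center dynamics that use only the position, radius and velocity of one nearby obstacle. The tube is always safe, and for almost every initial center near the robot it reaches the target and stays there.

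If the initial center is random and the target is unoccupied throughout, the expected time to cover a distance $D$ is at most $D/\bar u+C$. Here $\bar u$ is any speed below $(\bar c-v_o)/2$ in the plane, or below $\sqrt{(1-2/n)(\bar c^2-v_o^2)}$ for $n\ge3$. The constant $C$ does not depend on the number of obstacles, on their motions, or on how narrowly the tube fits between them. For $\bar c<v_o$, one sufficiently large ball makes collision unavoidable. A saturated controller transfers the guarantee to unknown Euler–Lagrange systems under an explicit feasibility condition.

## 1 Introduction

A robot with limited actuators is often only slightly faster than the traffic around it. A small speed advantage is enough to escape any single round obstacle. It is much less clear that it is enough to get anywhere. The robot is carried backward while it rounds one obstacle, and in dense traffic it then meets the next.

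The STT framework encloses the robot in a moving ball that is steered toward the target. Das, Upadhyay and Jagtap [2] generate this ball in real time. Upadhyay, Das and Jagtap [1] bound its speed, so that an unknown Euler–Lagrange (EL) system can follow it under input constraints. The center in [1] blends attraction, repulsion and a sidestep along an *arbitrary* unit tangent vector. Safety requires a repulsion speed of at least $v_o$. Arrival rests on Assumption 5 of [1], which says that after some time no obstacle comes within the acting radius of the center. This is a hypothesis on the closed-loop trajectory itself. We ask:

> Can the free sidestep be chosen so that being faster than the obstacles guarantees arrival as well as safety?

Reactive navigation gives the closest guarantee under a speed limit. Matveev, Hoy and Savkin [3] prove steady progress in a given direction among moving convex obstacles in the plane. For disks, their explicit criterion requires gaps proportional to the radii, with a factor that diverges as the speed ratio tends to one. They also show that no speed ratio suffices among densely placed segments, so the shape of the obstacles matters.

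Fluid-inspired methods bend a nominal field around the obstacles, following Feder and Slotine [4]. Huber, Slotine and Billard [5] prove that such a modulation avoids moving obstacles under a speed limit, but that theorem does not assert arrival. Density functions, introduced by Rantzer [6], certify convergence from almost every initial state. Narayanan, Moyalan and Vaidya [7] apply them to moving obstacles, with gains chosen from bounds on the environment and no prescribed speed limit.

To our knowledge, none of these approaches gives arrival with both an arbitrarily small speed advantage and arbitrarily tight gaps. The contributions of this paper are as follows.

1. We construct closed-form center dynamics that avoid separated moving balls and leave the density balance of the obstacle-free field exactly unchanged (Lemma 3.1). They respect any prescribed speed limit $\bar c>v_o$ (Lemma 3.4).
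2. For non-reactive obstacles, a clear start and an eventually unoccupied target, we prove almost-sure arrival with an exponential tail that is uniform in the number of obstacles (Theorem 3.2). The only random choice is the initial center.
3. We give a feasibility condition under which an unknown, input-constrained EL system that starts at rest remains in the tube (Theorem 4.1).
4. We show that for $v_o<\bar c<\frac32v_o$, no causal rule can in general dispense with randomness or have a faster than exponential tail (Proposition 5.2).

The proof uses Rantzer's density argument and a change of coordinates that collapses obstacles to points, as in Loizou's navigation transformation [8]. That a conserved measure can defeat a changing environment is also the idea behind results on slow swimmers in incompressible flows [9] and random walks on evolving graphs [10]. The new step is to conserve a measure around moving balls at essentially the speed of the balls, however narrow the gaps.

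## 2 Preliminaries and Problem Formulation

### 2.1 Notations

Throughout, $n\ge2$ and the workspace is $\mathbb R^n$. We write $\mathcal B(a,r)$ for a closed ball, $\omega_n$ for the volume of the unit ball, and $a_+=\max(a,0)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm. The Jacobian $\mathrm D$, the gradient and the divergence act on the space variable. Identities involving time derivatives hold for almost every $t$.

### 2.2 System Definition

The robot is the EL system

$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x(0)=x_0,\quad \dot x(0)=0,\tag{1}$$

with input constraints $|\tau_i|\le\bar\tau$. The functions $M,V,G$ are unknown and locally Lipschitz, and $d$ is measurable.

**Assumption 1.** The matrix $M$ is symmetric and $M^{-1}\succeq\underline m I$ for a known $\underline m>0$. There are known $\Delta$ and $\bar v$ such that $\|M^{-1}(d-V-G)\|\le\Delta$ for all $x$ and $t$ whenever $\|\dot x\|\le\bar v$.

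This assumption is used only in Section 4.

### 2.3 Problem Formulation

**Definition 2.1.** A *schedule* is a finite family of balls $\mathcal U_j(t)=\mathcal B(o_j(t),r_j)$, $t\ge0$, where each $o_j$ is Lipschitz with constant $v_o>0$ and $0<r_j\le\bar r$. The unsafe set is $\mathbf U(t)=\bigcup_j\mathcal U_j(t)$.

As in [1], the obstacles are functions of time. The robot knows $v_o$ and $\bar r$, but not the schedule. The schedule may be designed with full knowledge of the control law and of $x_0$. It is *non-reactive* in the sense that it does not depend on the robot's random choice.

Fix lengths $d_0>0$ and $0<r_{\min}<r_a<d_T$. The tube, the initial set and the target are

$$\Gamma(t)=\mathcal B(c(t),r_{\min}),\qquad \mathbf S=\mathcal B(x_0,d_0+r_{\min}),\qquad \mathbf T=\mathcal B(\eta,d_T).$$

**Assumption 2.** Distinct obstacles are at distance at least $2r_a$ at all times, and $\operatorname{dist}(x_0,\mathbf U(0))\ge r_a+d_0$.

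**Assumption 3.** There is a time $t_0\ge0$, not necessarily known, such that $\mathbf U(t)\cap\mathbf T=\emptyset$ for all $t\ge t_0$.

The separation condition is Assumption 4 of [1]. The acting radius $r_a$ may be arbitrarily close to $r_{\min}$, so the tube need only just fit through the gaps. Neither assumption refers to the motion of the tube.

**Definition 2.2.** The tube satisfies the *finite-time reach-avoid-stay* (FT-RAS) task if $\Gamma(0)\subseteq\mathbf S$, if $\Gamma(t)\cap\mathbf U(t)=\emptyset$ for all $t$, and if

$$t_c:=\inf\{T\ge0:\Gamma(t)\subseteq\mathbf T\text{ for all }t\ge T\}<\infty .$$

**Problem 2.3.** Given $\bar c>v_o$, find closed-form center dynamics with $\|\dot c\|\le\bar c$ that use only obstacles within distance $r_a$ of $c$. For every schedule satisfying Assumptions 2 and 3, the tube should satisfy the FT-RAS task for almost every $c(0)\in\mathcal B(x_0,d_0)$.

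## 3 Designing Spatiotemporal Tubes

We steer an auxiliary point $z$, which may enter the obstacles but never meets their centers. The tube center $c$ is obtained by pushing $z$ radially out of the obstacle.

### 3.1 Preliminaries of STT Design

Choose a nominal speed $\bar u>0$ such that $W<\bar c$, where

$$W=\begin{cases}v_o+2\bar u,&n=2,\\[2pt] \sqrt{v_o^2+\frac{n}{n-2}\bar u^2},&n\ge3.\end{cases}\tag{2}$$

This is possible whenever $\bar c>v_o$. Note that $\bar u\le W$. Set

$$R=\bar r+r_{\min},\qquad \delta=d_T-r_a,\qquad \lambda=\frac{\bar c-W}{9\bar cR},\qquad \ell=\frac{2(n-1)}{\lambda},$$

$$\kappa=\frac{\min\{\bar u,\ \lambda\bar c\delta/(3n+3)\}}{1+(3\ell/\delta)^{n-1}},\qquad \mu_0=\frac{\kappa\lambda}{2},\qquad \mu_1=n\lambda\bar c .\tag{3}$$

**Nominal field.** Let $g:[0,t_1]\to\mathbb R^n$ be any $\bar u$-Lipschitz path from $x_0$ to $\eta$, and put $g(t)=\eta$ for $t\ge t_1$. This path ignores the obstacles. The default is the straight segment, with $t_1=\|\eta-x_0\|/\bar u$.

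Let $\psi$ be the smoothed norm of Appendix A, which equals $\|x\|$ for $\|x\|\ge\delta$. Define the goal-directed term

$$\gamma(x)=-\kappa\left(1+\Big(\frac{\ell}{\psi(x)}\Big)^{n-1}\right)\frac{x}{\psi(x)} .$$

The nominal field and its density are

$$u(z,t)=\begin{cases}\dot g(t),&t<t_1,\\ \gamma(z-\eta),&t\ge t_1,\end{cases}\qquad \rho(z,t)=e^{-\lambda\psi(z-g(t))}.$$

Both are $C^2$ in $z$. Proposition A.1 shows that

$$\|u\|\le\bar u,\qquad\|\mathrm Du\|\le\lambda\bar c,\qquad\|\nabla\log\rho\|\le\lambda .\tag{4}$$

It also shows that the expansion rate $\mu:=(\partial_t\rho+\operatorname{div}(\rho u))/\rho$ satisfies

$$\begin{aligned}\mu&=0&&\text{for }t<t_1,\\ \mu&\ge-\mu_1&&\text{for }t>t_1,\\ \mu&\ge\mu_0&&\text{for }t>t_1\text{ and }\|z-\eta\|\ge\delta .\end{aligned}\tag{5}$$

**Acting zones.** Put $R_j=r_j+r_{\min}\le R$ and $L_j=r_j+r_a$. The *zone* of obstacle $j$ is the open ball of radius $L_j$ about $o_j(t)$. By Assumption 2, the zones are pairwise disjoint, and at time zero they miss $\mathcal B(x_0,d_0)$.

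Proposition A.2 provides an explicit profile $\Theta_j$, continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with

$$\Theta_j(0)=R_j,\qquad \Theta_j(s)=s\ \ (s\ge L_j),\qquad 0<\Theta_j'(s)\le1\ \ (s>0).\tag{6}$$

In particular, $0\le\Theta_j(s)-s\le R_j$. Dropping the index $j$, define for $s>0$

$$f(s)=\frac{s}{\Theta(s)}\in(0,1],\qquad\beta(s)=\frac{s\Theta'(s)}{\Theta(s)}\in(0,1].$$

Both functions equal one for $s\ge L_j$, and

$$sf'=f(1-\beta).\tag{7}$$

### 3.2 STT Center Dynamics

For $z\ne o_j(t)$ in the zone of obstacle $j$, write

$$y=z-o_j,\qquad s=\|y\|,\qquad m=y/s,\qquad P=I-mm^\top,$$

$$w=\dot o_j,\qquad a=u-w,\qquad Q=\mathrm Du+a(\nabla\log\rho)^\top,\qquad E=\frac{(\operatorname{tr}Q)I-Q}{n-1},$$

with $u$ and $\rho$ evaluated at $(z,t)$. Since $\|a\|\le2\bar c$, (4) gives $\|Q\|\le3\lambda\bar c$. Therefore

$$\|E\|\le\frac{n+1}{n-1}\|Q\|\le9\lambda\bar c .\tag{8}$$

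The auxiliary point starts at $z_0\in\mathcal B(x_0,d_0)$ and obeys $\dot z=F(z,t)$, where

$$F=\begin{cases}u,&\text{outside all zones},\\[2pt] w+f\Big(a+\dfrac{1-\beta}{n-1}Pa\Big)+(1-f)Ey,&\text{in zone }j.\end{cases}\tag{9}$$

The tube center is

$$c=\begin{cases}z,&\text{outside all zones},\\ o_j+\Theta_j(s)\,m,&\text{in zone }j.\end{cases}\tag{10}$$

Thus $c(0)=z_0$. By (6), the map $z\mapsto c$ takes each punctured zone bijectively onto the shell $R_j<\|c-o_j\|<L_j$. Hence (9)–(10) is a time-varying feedback in $c$. It uses only the obstacle, if any, within distance $r_a$ of $c$.

The following identity is the reason for the form of (9).

**Lemma 3.1.** *Under Assumption 2, $F$ is $C^1$ in $z$ away from the obstacle centers, and there*

$$\partial_t\rho+\operatorname{div}(\rho F)=\mu\rho .$$

**Proof.** Fix $t$ and $j$. On $\mathbb R^n\setminus\{o_j\}$, define $J=\rho(u-\dot o_j)$, $\varphi=(f-1)/(n-1)$, and the antisymmetric matrix field

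$$A_j=\varphi(s)\,(Jy^\top-yJ^\top).$$

This field is $C^2$ and vanishes outside zone $j$. Its row-wise divergence is

$$\operatorname{div}A_j=s\varphi'\,PJ+\varphi\,\big((n-1)J+(\mathrm DJ)y-(\operatorname{div}J)y\big).$$

We have $\mathrm DJ=\rho Q$ and $\operatorname{div}J=\rho\operatorname{tr}Q$. Using (7),

$$\frac{\operatorname{div}A_j}{\rho}=\frac{f(1-\beta)}{n-1}Pa+(f-1)a+(1-f)Ey .$$

In zone $j$, the right side equals $F-u$. The zones are disjoint, so

$$\rho F=\rho u+\sum_j\operatorname{div}A_j$$

away from the centers. This proves the regularity of $F$. Antisymmetry and equality of mixed partial derivatives give $\operatorname{div}\operatorname{div}A_j=0$. Hence $\operatorname{div}(\rho F)=\operatorname{div}(\rho u)$. ∎

The function $\mu$ was defined without reference to the obstacles. This is why their number will not enter any estimate.

### 3.3 Theoretical Guarantee of FT-RAS Satisfaction

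Let $\mathbb P$ and $\mathbb E$ refer to a uniformly random $z_0\in\mathcal B(x_0,d_0)$, and put

$$K=\frac{n!\,e^{\lambda\max(\delta,d_0)}}{(\lambda d_0)^n}\ge1 .$$

**Theorem 3.2.** *Let $\bar c>v_o$, and fix any schedule satisfying Assumption 2. The tube defined by (9)–(10) has the following properties.*

*(i) For every $z_0\in\mathcal B(x_0,d_0)$, it exists for all time, starts in $\mathbf S$, and never meets $\mathbf U(t)$.*

*(ii) It follows the nominal path: for each $t\in[0,t_1]$ and $b\ge0$,*

$$\mathbb P\big(\|c(t)-g(t)\|>R+b\big)\le2^nKe^{-\lambda b/2}.$$

*(iii) Suppose that Assumption 3 also holds, and let $t_*=t_1+(1+\mu_1/\mu_0)(t_0-t_1)_+$. Then*

$$\mathbb P(t_c>T)\le Ke^{-\mu_0(T-t_*)}\quad(T\ge t_*),\qquad \mathbb E\,t_c\le t_*+\frac{1+\log K}{\mu_0}.$$

*In particular, the FT-RAS task is satisfied for almost every $z_0$.*

The constants $K,\lambda,\mu_0,\mu_1$ depend only on $n,v_o,\bar c,\bar u,R,\delta,d_0$. For the straight path of length $D$ and any $t_0\le D/\bar u$, part (iii) reads $\mathbb E\,t_c\le D/\bar u+C$, with $C$ independent of $D$ and of the schedule.

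**Proof.** *(i)* Consider the open set of pairs $(z,t)$ such that $z$ is not an obstacle center at time $t$. On this set, $F$ is bounded, measurable in $t$ and $C^1$ in $z$, with locally bounded Jacobian. Solutions therefore exist and are unique until they approach a center.

In zone $j$, the bound $f\le s/R_j$ together with (8) gives

$$\|\dot y\|=\|F-w\|\le\Big(\frac{4\bar c}{R_j}+9\lambda\bar c\Big)s .$$

By Grönwall's inequality, $s$ cannot reach zero in finite time. The solution is thus global.

If $z$ lies in zone $j$, then so does $c$, and $\|c-o_j\|=\Theta_j(s)>R_j$. If $z$ does not lie in zone $j$, neither does $c$, and $\|c-o_j\|\ge L_j>R_j$. In both cases $\Gamma(t)$ misses $\mathcal U_j(t)$. Finally, $c(0)=z_0$ gives $\Gamma(0)\subseteq\mathbf S$.

*(ii)* Let $\Phi_t:z_0\mapsto z(t)$ be the flow. It is injective and $C^1$, and Liouville's formula gives

$$\det\mathrm D\Phi_t=\exp\int_0^t\operatorname{div}F(z(t'),t')\,dt' .$$

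By Lemma 3.1, the logarithmic derivative of $\rho(z(t),t)\det\mathrm D\Phi_t$ is $\mu(z(t),t)$. Hence

$$\rho(z(t),t)\det\mathrm D\Phi_t(z_0)=\rho(z_0,0)\,e^{\mathcal I(t)},\qquad \mathcal I(t):=\int_0^t\mu(z(t'),t')\,dt' .$$

Let $\mathcal A\subseteq\mathbb R^n$ be a Borel set. Integrate this identity over those $z_0\in\mathcal B(x_0,d_0)$ for which $z(t)\in\mathcal A$, and change variables on the left. Since $\|x\|\le\psi(x)\le\max(\delta,\|x\|)$, we obtain

$$\mathbb E\big[\mathbf 1_{\{z(t)\in\mathcal A\}}e^{\mathcal I(t)}\big]\le\frac{e^{\lambda\max(\delta,d_0)}}{\omega_nd_0^n}\int_{\mathcal A}e^{-\lambda\|z-g(t)\|}\,dz\qquad\text{for all }t\ge0.\tag{11}$$

For $t\le t_1$, we have $\mathcal I(t)=0$ by (5). Take $\mathcal A=\{z:\|z-g(t)\|>b\}$. On this set, the integrand is at most $e^{-\lambda b/2}e^{-\lambda\|z-g(t)\|/2}$. Using

$$\int_{\mathbb R^n}e^{-\lambda\|x\|}\,dx=n!\,\omega_n\lambda^{-n},$$

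we get $\mathbb P(z(t)\in\mathcal A)\le2^nKe^{-\lambda b/2}$. The claim follows because $\|c-z\|\le R$.

*(iii)* Put $t_2=\max(t_0,t_1)$. For $t\ge t_2$, Assumption 3 gives $\|o_j-\eta\|>r_j+d_T=L_j+\delta$. Thus $\mathcal B(\eta,\delta)$ meets no zone. In this ball, $F=\gamma(z-\eta)$ is a negative multiple of $z-\eta$, so the ball is forward invariant after $t_2$. While $z$ is in it, we have $c=z$ and

$$\Gamma(t)\subseteq\mathcal B(\eta,\delta+r_{\min})\subseteq\mathbf T .$$

Now let $T\ge t_*\ge t_2$. If $t_c>T$, then $z$ stays outside $\mathcal B(\eta,\delta)$ throughout $[t_2,T]$. In that case (5) gives

$$\mathcal I(T)\ge-\mu_1(t_2-t_1)+\mu_0(T-t_2)=\mu_0(T-t_*).$$

On the other hand, (11) with $\mathcal A=\mathbb R^n$ gives $\mathbb E\,e^{\mathcal I(T)}\le K$. Markov's inequality yields the tail bound. The bound on the mean follows from

$$\int_0^\infty\min(1,Ke^{-\mu_0t})\,dt=\frac{1+\log K}{\mu_0}.\qquad∎$$

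**Remark 3.3 (Position measurements suffice).** Fix $h>0$ and extend each $o_j$ as a constant to negative times. Replace $o_j(t)$ by its average over $[t-h,t]$, and enlarge $r_j$ and $\bar r$ by $v_oh/2$. The new ball contains the old one and lies within $v_oh$ of it. Its velocity is $(o_j(t)-o_j(t-h))/h$, which has norm at most $v_o$. The new balls form a non-reactive schedule. If the distances in Assumptions 2 and 3 have a spare margin of $2v_oh$, the theorem applies to it. No velocity measurement is then needed, provided the sensing range is increased by $(\bar c+2v_o)h$.

### 3.4 Bound on STT Center Dynamics

The map (10) stretches tangential motion by the factor $1/f$, which is unbounded near an obstacle center. The field (9) cancels this factor.

**Lemma 3.4.** *Under Assumption 2, the center is Lipschitz with $\|\dot c\|\le\bar c$ for every $z_0\in\mathcal B(x_0,d_0)$. Outside the zones, $\dot c=u$. In a zone,*

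$$\dot c=\beta u+(1-\beta)\left[(m^\top w)\,m+\frac{P(nu-w)}{n-1}\right]+\xi,\qquad\|\xi\|\le\bar c-W,\tag{12}$$

*where $\xi=(\Theta(s)-s)(P+\beta mm^\top)Em$.*

**Proof.** With $y_j=z-o_j$, we can write

$$c=z+\sum_j\big(\Theta_j(\|y_j\|)-\|y_j\|\big)\frac{y_j}{\|y_j\|}.$$

Each summand is $C^1$ in $y_j\ne0$ and vanishes, together with its derivative, for $\|y_j\|\ge L_j$. Hence $c$ is locally absolutely continuous, and $\dot c=u$ outside the zones.

In a zone, $c-o_j=y/f(s)$. By (7) and (9),

$$\dot c-w=\frac1f(P+\beta mm^\top)\dot y=\beta mm^\top a+\Big(1+\frac{1-\beta}{n-1}\Big)Pa+\xi ,$$

where we used $(1-f)s/f=\Theta(s)-s$. The first two terms on the right add up to $\beta a+(1-\beta)\frac{n}{n-1}Pa$. Substituting $a=u-w$ gives the identity in (12). Moreover, (8) gives $\|\xi\|\le9R\lambda\bar c=\bar c-W$.

Let $\sigma=\|Pw\|\le v_o$. The two terms in the bracket of (12) are orthogonal, so its squared norm is at most

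$$v_o^2-\sigma^2+\frac{(n\bar u+\sigma)^2}{(n-1)^2}.$$

**Case 1: $n=2$.** The expression equals $v_o^2+4\bar u\sigma+4\bar u^2\le W^2$.

**Case 2: $n\ge3$.** The expression is a concave quadratic in $\sigma$. Its maximum is attained at $\sigma=\bar u/(n-2)$ and equals $v_o^2+\frac{n}{n-2}\bar u^2=W^2$.

Thus $\dot c-\xi$ is a convex combination of two vectors of norm at most $W$, and $\|\dot c\|\le\bar c$. ∎

**Remark 3.5.** Conserving ordinary volume outside the obstacles would force the displaced volume through the gaps, at speeds that grow as the gaps close. Here the map (10) stores the volume of each obstacle in a thin shell around it. That shell can carry the displaced flux at a moderate speed. For $u=0$, the bracket in (12) keeps the normal component of $w$ and multiplies its tangential component by $-1/(n-1)$. In the plane this is a reflection, and in higher dimensions it does not increase the norm. This is the source of the threshold $v_o$.

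## 4 Controller Synthesis

It remains to keep the system (1) in the tube. We follow the two-stage design of [1], using a radial saturation so that the proof covers coupled inertia matrices.

### 4.1 Control Design

Fix $\varepsilon>0$ and put $k=(\bar c+\varepsilon)/r_{\min}$.

**Stage 1.** With $e=x-c$, the reference velocity is $-ke$.

**Stage 2.** With the velocity error $\zeta=\dot x+ke$, the input is

$$\tau=-\bar\tau\,\frac{\zeta}{\max(\|\zeta\|,\varepsilon/2)} .\tag{13}$$

It satisfies $|\tau_i|\le\|\tau\|\le\bar\tau$ and does not use $M$, $V$, $G$ or $d$.

### 4.2 Feasibility Condition

We require

$$\bar v\ge\bar c+2\varepsilon,\qquad \underline m\,\bar\tau\ge\Delta+\frac{2(\bar c+\varepsilon)^2}{r_{\min}},\qquad d_0\le\frac{\varepsilon}{2k}.\tag{14}$$

The quantities $\bar c-v_o$, $\varepsilon$ and $d_0$ may be taken arbitrarily small. Hence (14) can be met whenever

$$\bar v>v_o\qquad\text{and}\qquad\underline m\,\bar\tau>\Delta+\frac{2v_o^2}{r_{\min}} .$$

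**Theorem 4.1.** *Let $\bar c>v_o$, and suppose that Assumptions 1 and 2 and condition (14) hold. Then the controller (13) keeps $x(t)\in\Gamma(t)$ for all $t\ge0$ and every $z_0\in\mathcal B(x_0,d_0)$. The robot therefore never meets an obstacle. Under Assumption 3, it almost surely reaches $\mathbf T$ and stays there, with the time bounds of Theorem 3.2(iii).*

**Proof.** Initially $\|e\|\le d_0<r_{\min}$ and $\|\zeta\|\le kd_0\le\varepsilon/2$. Consider any interval $[0,T]$ on which the solution exists and $\|\zeta\|\le\varepsilon$.

**Stage 1.** We have $\dot e=-ke+\zeta-\dot c$. By Lemma 3.4, $\|\zeta-\dot c\|\le kr_{\min}$. Hence $\|e\|\le r_{\min}$ on $[0,T]$, and

$$\|\dot x\|\le\varepsilon+kr_{\min}=\bar c+2\varepsilon\le\bar v .$$

**Stage 2.** We have $\dot\zeta=M^{-1}\tau+M^{-1}(d-V-G)+k(\dot x-\dot c)$. Whenever $\|\zeta\|\ge\varepsilon/2$, it follows that

$$\frac{d}{dt}\|\zeta\|\le-\underline m\,\bar\tau+\Delta+2k(\bar c+\varepsilon)\le0 .$$

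Thus $\|\zeta\|\le\varepsilon/2$ on $[0,T]$.

By continuity, $\|\zeta\|$ never reaches $\varepsilon$. The bounds of Stage 1 therefore persist and make the solution global. The remaining claims follow from Theorem 3.2. ∎

## 5 Case Studies

Two analytical examples, each with one obstacle, show the limits of what any design can achieve.

### 5.1 An Obstacle Faster than the Tube

The first is a version of the standard necessary condition for safety; compare [3, Lemma 4.1].

**Proposition 5.1.** *Let $\bar c<v_o$. If $\bar r$ is large enough, some schedule satisfying Assumptions 2 and 3 hits every $\bar c$-Lipschitz path that starts in $\mathcal B(x_0,d_0)$.*

**Proof.** Put $b=r_a+d_0$, $T=(b+d_0)/(v_o-\bar c)$ and $r_1=v_oT$. For a unit vector $\nu$, let

$$o_1(t)=x_0+(r_1+b-v_ot)\nu .$$

Both assumptions hold, and $\|c(T)-o_1(T)\|\le d_0+\bar cT+b=r_1$. ∎

Thus $v_o$ is the infimum of the speed limits for which Problem 2.3 is solvable for every radius bound.

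### 5.2 An Obstacle Guarding the Target

A *causal rule* measurably assigns, to a random seed and a schedule, a $\bar c$-Lipschitz center starting in $\mathcal B(x_0,d_0)$. The center on $[0,t]$ may depend only on the seed and on the schedule on $[0,t]$. Memory and sensing range are unrestricted. The rule *fails by time $T$* if, during $[0,T]$, the center meets an obstacle or does not enter $\mathbf T$.

**Proposition 5.2.** *Let $v_o<\bar c<\frac32v_o$ and $\bar r\ge4d_T$, and let $\|x_0-\eta\|$ be sufficiently large. There is $C>0$ with the following property. For every causal rule and every $T>0$, some one-obstacle schedule, satisfying Assumptions 2 and 3 with $t_0=0$, makes the rule fail by time $T$ with probability at least $e^{-C(T+1)}$. For a deterministic rule, one such schedule makes it fail for every $T$.*

**Proof.** We discretize the race of angular speeds familiar from the "lady in the lake" game [11]. Take $\eta=0$ and $\Lambda=5d_T$. The obstacle has radius $3\Lambda/4$, and its center stays on the sphere of radius $\Lambda$. It therefore never meets $\mathbf T$.

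Use time steps of length $h=\Lambda/(8v_o)$. In one step, the direction of the obstacle can turn by an angle of $1/8$. While $\|c\|\ge3\Lambda/2$, the direction of $c$ turns by at most

$$\frac{\bar c}{12v_o}=:\frac18-2\alpha,\qquad\alpha>0 .$$

Let $\mathcal N$ be a finite $\alpha$-net of the unit sphere, in the angular metric, containing $\nu_{-1}=\nu_0=x_0/\|x_0\|$. Take $\|x_0\|>2\Lambda+r_a+d_0$ so large that every point of $\mathcal B(x_0,d_0)$ has direction within $\alpha$ of $\nu_0$.

Fix a seed and define a schedule recursively. During $[ih,(i+1)h]$, the obstacle center moves uniformly along the shortest arc from $\Lambda\nu_{i-1}$ to $\Lambda\nu_i$. For $i\ge1$, choose $\nu_i\in\mathcal N$ within $\alpha$ of the direction of $c(ih)$. If $c$ has already reached the sphere of radius $3\Lambda/2$, take $\nu_i=\nu_{i-1}$ instead. Causality makes this well defined. Consecutive directions differ by at most $1/8$, so the obstacle speed is at most $v_o$.

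Suppose that $\|c(t)\|=3\Lambda/2$ for the first time at $t\in(ih,(i+1)h]$. Comparing both directions with $\nu_i$, the angle between $c(t)$ and $o_1(t)$ is at most $\frac18+\alpha+(\frac18-2\alpha)\le\frac14$. Hence

$$\|c(t)-o_1(t)\|\le\frac\Lambda2+\frac\Lambda4 ,$$

which is a collision. The center cannot enter $\mathbf T$ without crossing that sphere, so this seed fails for every $T$. This proves the deterministic claim.

Now put $N=\lceil T/h\rceil$ and stop the obstacle at time $Nh$. As the seed varies, at most $|\mathcal N|^N$ schedules arise. By causality, every seed fails by time $T$ against one of them. One fixed schedule therefore has failure probability at least $|\mathcal N|^{-N}$. ∎

In this range of speeds, "almost every" in Theorem 3.2 cannot be replaced by "every". The exponential form of the uniform tail is also optimal, although we make no such claim for the rate $\mu_0$.

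## 6 Comparison

### 6.1 Comparison with the Existing STT Framework

Near an obstacle, the center dynamics of [1] have the form

$$\dot c=\beta\,(\text{goal term})+(1-\beta)(k_2m+k_3v),$$

where $\beta$ is a distance weight and $v$ is any unit tangent vector. Equation (12) has the same form, up to the small correction $\xi$. The constant repulsion is replaced by the normal velocity of the obstacle, and the free sidestep by $P(nu-w)/(n-1)$.

With this choice and the nominal field of Section 3.1, Assumption 5 of [1] is replaced by a condition on the target alone. Obstacles may interact with the tube throughout its journey. In exchange, arrival is almost sure rather than certain, and the obstacles must be non-reactive. The safety guarantee holds for every initial center and every admissible motion, so it remains valid for reactive obstacles.

### 6.2 Qualitative Comparison

For planar disks and $\chi=v_o/\bar c$, the explicit criterion of [3, Section 6.1] requires

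$$\frac{\text{gap}}{\text{radius}}>\sqrt{\frac{1+3\chi^2}{1-\chi^2}}-1 .$$

The right side is about $3.25$ at $\chi=0.9$ and diverges as $\chi\to1$. Under this condition, [3] obtains deterministic and monotone progress. Theorem 3.2 gives a probabilistic conclusion for every $\chi<1$ and every positive gap between the obstacles enlarged by $r_{\min}$.

| Method | Speed limit | Guarantee among moving obstacles | Main condition for progress |
|---|---|---|---|
| Input-constrained STT [1] | Yes | Safety and arrival | Obstacles eventually keep away from the tube |
| Reactive law [3] | Yes | Safety and steady drift in the plane | Spacing that depends on the speed ratio |
| Modulation [5, Theorem 3] | Yes | Safety | Not addressed by that theorem |
| Density feedback [7] | None prescribed | Almost-everywhere safe convergence | Gains tuned to the environment |
| **This paper** | Any $\bar c>v_o$ | Safety, almost-sure arrival, mean time linear in distance | Separated non-reactive balls, target eventually unoccupied |

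## 7 Conclusion and Future Work

Among separated, non-reactive moving balls of bounded radius, any speed advantage is enough to reach an eventually unoccupied target with probability one. The tube needs only local measurements and one random initial offset. The bound on its expected arrival time is linear in the distance and independent of the number of obstacles.

The additive constant is large and has not been optimized. With $\bar u$ at half its permitted range and the other data fixed, it grows like $(\bar c-v_o)^{-(n+1)}$, up to a logarithm, as $\bar c\downarrow v_o$. The best guaranteed travel speed, the borderline case $\bar c=v_o$, workspaces with walls, and the corresponding threshold for other convex shapes remain open.

## Appendix A: Profile Functions

Define $\psi(x)=\|x\|$ for $\|x\|\ge\delta$, and

$$\psi(x)=\frac\delta8\,(3+6X^2-X^4),\qquad X=\frac{\|x\|}{\delta}\le1 .$$

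**Proposition A.1.** *The function $\psi$ is $C^2$, with $\|\nabla\psi\|\le1$ and*

$$\max(\delta/3,\|x\|)\le\psi(x)\le\max(\delta,\|x\|).$$

*Moreover, (4) and (5) hold.*

**Proof.** For $X\le1$, $\psi$ is a polynomial in $x$, with radial derivative $(3X-X^3)/2\in[0,1]$. At $X=1$, its value and first two radial derivatives are $\delta$, $1$ and $0$. Together with $\psi(0)=3\delta/8$, this proves the claims about $\psi$ and gives $\|\nabla\log\rho\|\le\lambda$.

Put $B=1+(3\ell/\delta)^{n-1}$. Then $\|\gamma\|\le\kappa B\le\bar u$. Differentiating $\gamma=-\kappa(\psi^{-1}+\ell^{n-1}\psi^{-n})x$ gives

$$\|\mathrm D\gamma\|\le\kappa\Big(\frac2\psi+\frac{(n+1)\ell^{n-1}}{\psi^n}\Big)\le\frac{3(n+1)\kappa B}{\delta}\le\lambda\bar c .$$

This proves (4).

For $t<t_1$, the field $u=\dot g$ is constant in space and translates $\rho$, so $\mu=0$. For $t>t_1$, writing $x=z-\eta$,

$$\mu=\operatorname{div}\gamma-\lambda\,\gamma^\top\nabla\psi .$$

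Since $\gamma^\top\nabla\psi\le0$, we get $\mu\ge-n\|\mathrm D\gamma\|\ge-\mu_1$.

For $\|x\|\ge\delta$, put $Y=\ell/\|x\|$. The field $x/\|x\|^n$ is divergence-free, and $\operatorname{div}(x/\|x\|)=(n-1)/\|x\|=\lambda Y/2$. Therefore

$$\mu=\kappa\lambda\Big(1+Y^{n-1}-\frac Y2\Big)\ge\frac{\kappa\lambda}2,$$

as one sees by treating $Y\le1$ and $Y\ge1$ separately. ∎

Next, put $p=2R_j/(L_j-R_j)$. Define $\Theta_j(s)=s$ for $s\ge L_j$, and

$$\Theta_j(s)=R_j+L_j\Big(X^{p+1}-\frac{p}{p+2}X^{p+2}\Big),\qquad X=\frac{s}{L_j}\le1 .$$

**Proposition A.2.** *The function $\Theta_j$ is $C^2$ on $(0,\infty)$ and satisfies (6).*

**Proof.** At $X=1$, its value is $R_j+2L_j/(p+2)=L_j$. For $0<X\le1$,

$$\Theta_j'=(p+1)X^p-pX^{p+1},\qquad\Theta_j''=\frac{p(p+1)}{L_j}X^{p-1}(1-X).$$

Thus $\Theta_j'$ increases strictly from $0$ to $1$, and $\Theta_j''$ vanishes at $s=L_j$. ∎
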